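# Lower bounds, input by input, for root finding with floating-point coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbach and Moroz compute $m$ significant bits of all the roots of a polynomial $f$ of degree $d$ in $\widetilde O(d(m+\log\tau+\log\kappa))$ bit operations, where $\tau$ bounds the exponents of the coefficients and $\kappa$ is the largest condition number of a root. We determine how far the term $d\log\kappa$ can be improved when the digits of the coefficients are read on demand and $m$ is at least a large constant times $\log d$.

For each $f$ we give a formula for the number of digits that every algorithm must read. It is tight up to a shift of $m$ by $O(\log d)$ and an additive term $O(d\log d)$. When the exponents are on average within $O(m)$ of the Newton polygon, a Monte Carlo algorithm runs in time quasi-linear in this lower bound plus the size of the output. For $\tau$ at least a large constant times $\log d$ and $K\ge m$, the worst case over the inputs with $\log\kappa\le K$ is
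$$\Theta\big(d\cdot\min(K,\ m\sqrt{d\tau},\ md)\big)$$
digits. Thus the dependence on $\kappa$ is optimal up to an explicit threshold, and can be dropped beyond it.

---

The cost of finding the roots of a polynomial depends on the precision at which its coefficients have to be known. Imbach and Moroz [7], extending [8], bound this precision with the condition number $\kappa$ of the worst root, and use it for all the coefficients. For $\log\kappa=O(m)$ their bound is quasi-linear in the size of the output. For larger $\kappa$ it is not clear what the right cost is, and for a multiple root their bound is infinite.

The known information lower bounds come from perturbing a multiple root. For accuracy $2^{-m}$, Pan [12, §1.5] obtains $\Omega(d^2m)$ bits in the worst case, and $\Omega(m\max(d,k^2))$ bits for a disk containing $k$ roots. These bounds involve neither the condition number nor the magnitudes of the coefficients. On the other side, the bounds for general polynomials in [11, 2] are at least quadratic in $d$. The solver MPSolve [3] adapts its precision to the input, but has no comparable guarantee.

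We attach to each coefficient a tolerance, and show that every digit above the tolerance has to be read. We then use the Newton polygon to build an algorithm that raises the precision only on the coefficients that need it. For inputs close to their Newton polygon it is *instance-optimal* in the sense of [5], up to logarithmic factors and the cost of writing the output. In other words, no correct algorithm is substantially faster on even one such input.

The results are stated in Section 1. We count digits in Section 2 and bit operations in Section 3. Section 4 constructs the hardest polynomials for given $d,m,\tau,\kappa$. Section 5 treats two examples. One is the truncated exponential series, a motivating example in [7], which needs $(0.5615\ldots+o(1))d^2$ digits when $m=o(d)$.

## 1 Preliminaries

The input is $f(z)=f_0+\dots+f_dz^d$ with $d\ge2$. To *solve* $f$ is to output $z_1,\dots,z_d$ such that $|z_i-\zeta_i|\le2^{-m}|\zeta_i|$ for some numbering $\zeta_1,\dots,\zeta_d$ of its roots, counted with multiplicity. **Throughout, $m$ is an integer with $m\ge C\log d$, where $C$ is a sufficiently large absolute constant.**

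**Notations.** Logarithms are in base 2, $x^+=\max(x,0)$, and $D(\gamma,\rho)$ is the open disk of center $\gamma$ and radius $\rho$. We write $\widetilde f(r)=\sum|f_j|r^j$ and $\|f\|_1=\widetilde f(1)$. The notation $\widetilde O(X)$ hides powers of $\log X$.

### 1.1 Floating-point input

Each coefficient is given as $f_j=2^{e_j}(x_j+iy_j)$, where $e_j$ is an integer with $|e_j|\le\tau$ and $\tau\ge2$. The numbers $x_j,y_j\in[-1,1]$ are each given by a sign and a sequence of bits. The $k$-th *digit* of $f_j$ is the pair of their $k$-th bits, and its *weight* is $2^{e_j-k}$. A zero coefficient may be declared by $e_j=-\infty$.

A coefficient is *normalized* if its first digit is nonzero, so that $|f_j|\ge2^{e_j-1}$. We always assume that $f_0$ and $f_d$ are normalized. The input is *normalized* if every coefficient not declared zero is normalized.

An algorithm knows the signs and the exponents, and may read the digits in any order. Our lower bounds count the digits read. If the mantissas are known in advance to be short, they apply only to the digits that exist, so they never exceed the size of the input.

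### 1.2 Condition number and tolerances

As in [7], let $\operatorname{cond}(f,\zeta)=\widetilde f(|\zeta|)/|\zeta f'(\zeta)|$. Let $\kappa(f)\le\infty$ be its maximum over the roots. We use two results of [7] as subroutines.

**Proposition 1** ([7, Theorems 1 and 2]). *Let $G$ have degree $n$, with $G(0)\ne0$, and let $P>\log n$. Assume that its coefficients have $O(P)$-bit mantissas and exponents of absolute value $O(\tau')$. In $\widetilde O(n(P+\log\tau'))$ bit operations one can:*

* *evaluate $G$ at $n$ points $z$ of the same format, with errors at most $2^{-P}\widetilde G(|z|)$;*
* *if $\kappa(G)\le2^{4P}$, compute all the roots of $G$ with relative error at most $2^{-P}$.*

For $w\ne0$ and $\mu>0$, define
$$M_f(w,\mu)=\max_{|z-w|\le2^{-\mu}|w|}|f(z)|,\qquad \eta_j(\mu)=\inf_{w\ne0}\frac{M_f(w,\mu)}{|w|^j}.$$
We call $\eta_j$ the *tolerance* of $f_j$. It is positive because $f_0f_d\neq0$, and it is non-increasing in $\mu$. It is a finite-accuracy form of Wilkinson's sensitivity to one coefficient [16], related to pseudozero sets [9], and it remains meaningful for multiple roots. Our lower bound is expressed with
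$$L(f,\mu)=\sum_{j=0}^d\big(e_j-\log\eta_j(\mu)\big)^+ .$$

### 1.3 Newton polygon

Let $(h_j)$ be the least concave majorant of $(e_j)$. For a normalized input, the points $(j,-h_j)$ are within vertical distance 1 of the Newton polygon of [7]. We set
$$A(z)=\max_j2^{h_j}|z|^j=\max_j2^{e_j}|z|^j,\qquad \widehat L(f,\mu)=\sum_{j=0}^d\big(h_j-\log\eta_j(\mu)\big)^+ .$$
Thus $L\le\widehat L\le L+\sum_j(h_j-e_j)$.

For real $s$ and $x>0$, the *gap* of the index $j$ and the *window* of height $x$ are
$$\Delta_j(s)=\log A(2^s)-h_j-js\ \ge0,\qquad W(s,x)=\{j:\Delta_j(s)\le x\}.$$
The gap is convex in $j$, and is convex and $d$-Lipschitz in $s$. For each $s$ it vanishes at some $j$, so every window is a nonempty interval of integers. Windows play the role of the dominant monomials of [6, 7].

### 1.4 Main results

The first theorem gives the number of digits needed for each input.

**Theorem 1 (Digits).** *Let $\lambda=2\lceil\log d\rceil+6$.*

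*(i) Consider a randomized algorithm that solves each input with probability at least $1-p$, where $p<1/2$. On every input $f$, the expected number of digits that it reads is at least*
$$(1-2p)\big(L(f,m-\lambda)-4(d+1)\big).$$
*The same holds within the class of normalized inputs, or of real inputs.*

*(ii) There is a deterministic algorithm that solves every $f$ after reading at most $L(f,m+\lambda)+(d+1)(\log d+5)$ digits.*

No time bound is claimed in (ii). The second theorem provides one.

**Theorem 2 (Bit operations).** *There is a randomized algorithm that, for every $f$, with probability at least $1-2^{-m}$, solves $f$ in*
$$\widetilde O\big(\widehat L(f,m/2)+d(m+\log\tau)\big)$$
*bit operations. If $\sum_j(h_j-e_j)=O(dm)$, this is $\widetilde O(N+d(m+\log\tau))$, where $N$ is the expected number of digits read on $f$ by any algorithm with error probability at most $1/3$.*

The second assertion follows from the first and Theorem 1(i), since $L(f,m/2)\le L(f,m-\lambda)$. The term $d(m+\log\tau)$ is the size of $d$ floating-point numbers in the output format.

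The hypothesis on the exponents holds for a normalized input whenever the $|f_j|$ are within a factor $2^{O(m)}$ of a log-concave sequence. Examples of such sequences are $1/j!$ and the hyperbolic, elliptic and flat weights of [7]. Without this hypothesis, for instance for sparse polynomials, we do not claim that the running time is optimal on each input.

The third theorem describes the worst case in terms of the parameters of [7].

**Theorem 3 (Worst case).** *Let $d$ be large enough, $\tau\ge C\log d$ and $m\le K\le\infty$. Let $\mathcal F$ be the class of normalized inputs of degree $d$, with exponents bounded by $\tau$ and $\log\kappa\le K$. Put*
$$\Phi=d\cdot\min\big(K,\ m\sqrt{d\tau},\ md\big).$$

*(i) Every $f\in\mathcal F$ satisfies $\widehat L(f,2m)=O(\Phi)$. Hence the algorithm of Theorem 1 reads $O(\Phi)$ digits, and the bound of Theorem 2 is $\widetilde O(\Phi+d\log\tau)$.*

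*(ii) The class $\mathcal F$ contains a real polynomial with $O(\Phi/d)$-bit mantissas on which every algorithm with error probability at most $1/3$ reads $\Omega(\Phi)$ digits in expectation. This holds even if the algorithm only has to be correct on $\mathcal F$.*

The classical bound $\Omega(d^2m)$ is the corner $\tau\ge d$, $K\ge md$ of this statement.

## 2 Number of digits

We start with two elementary facts, which are used again later.

**Lemma 1.** *Let $w\ne0$ and $0<\delta\le1/2$. There is a point $w'$ with $|w'-w|\le\delta|w|$ such that every root $\zeta$ of $f$ satisfies*
$$\max(|w'|,|\zeta|)\le(3d/\delta)\,|w'-\zeta|.$$

*Proof.* Take $d+1$ equally spaced points on a diameter of the closed disk, endpoints included. The open disks of radius $\delta|w|/d$ around them are disjoint, so one contains no root. Its center $w'$ satisfies $|w'|\le2|w|\le(2d/\delta)|w'-\zeta|$. Finally $|\zeta|\le|w'|+|w'-\zeta|$. ∎

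**Lemma 2.** *Let $g\ne0$ have degree at most $d$, and let $\varepsilon\le1/(8d)$. Let $\mathcal C$ be a connected component of the union of the disks $D(\xi,\varepsilon|\xi|)$, over the nonzero roots $\xi$ of $g$. Then $|z-z'|\le3d\varepsilon|z|$ for all $z,z'\in\overline{\mathcal C}$. If $|f-g|<|g|$ on $\partial\mathcal C$, then $f$ and $g$ have the same number of roots in $\mathcal C$.*

*Proof.* The ratio of two points of one closed disk is $e^x$ with $|x|\le2.2\varepsilon$. A chain of at most $d$ disks gives $|z'/z-1|\le e^{2.2d\varepsilon}-1\le3d\varepsilon$. The second assertion is Rouché's theorem. ∎

### 2.1 Lower bound

The key point is that *every* change of one coefficient above its tolerance invalidates *every* correct output.

**Lemma 3.** *Let $g=f+tz^j$ have degree $d$ and $g(0)\ne0$. If one list solves both $f$ and $g$, then $|t|\le4\eta_j(m-\lambda)$.*

*Proof.* Put $\varepsilon=2^{-m}$ and $\delta=2^{\lambda-m}\ge64d^2\varepsilon$. The common list numbers the roots $\zeta_i$ of $f$ and $\xi_i$ of $g$ so that $|\xi_i-\zeta_i|\le3\varepsilon\min(|\xi_i|,|\zeta_i|)$.

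If $j<d$, then $g_d=f_d$. If $j=d$, then $g_0=f_0$, so $|g_d/f_d|=\prod|\zeta_i/\xi_i|\le(1+3\varepsilon)^d$.

Fix $w\neq0$, and take $w'$ from Lemma 1. Then $|w'-\xi_i|\le(1+9d\varepsilon/\delta)|w'-\zeta_i|$. Multiplying over $i$ gives
$$|g(w')|\le(1+3\varepsilon)^de^{9/64}|f(w')|\le2|f(w')|.$$
Hence $|t||w'|^j\le3M_f(w,m-\lambda)$. We also have $|w'|^j\ge(1-\delta)^d|w|^j\ge\frac34|w|^j$. Taking the infimum over $w$ concludes the proof. ∎

Theorem 1(i) now follows from the usual sensitivity argument for decision trees [10]. Let $k$ be an integer with
$$2\le k<e_j-\log\eta_j(m-\lambda)-2,$$
and let $g$ be obtained by flipping the $k$-th bit of $x_j$. This changes no sign, exponent or first digit, and it keeps a real input real. By Lemma 3, no output is correct for both $f$ and $g$.

Run the algorithm on $f$ and on $g$ with the same random bits. If it does not read this digit on $f$, the two runs coincide and one of them fails. Hence the digit is read on $f$ with probability at least $1-2p$. There are at least $L(f,m-\lambda)-4(d+1)$ such digits. ∎

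### 2.2 Upper bound

We prove Theorem 1(ii). Let $\mu=m+\lambda$ and $\delta=2^{-\mu}$. The algorithm holds the polynomial $g$ formed by the first $n_j$ digits of each $f_j$, starting with $n_j=1$. Thus $|f_j-g_j|\le\varepsilon_j:=2^{e_j-n_j+1}$, with $\varepsilon_j=0$ for a declared zero.

As long as there are $j$ and $w\ne0$ with
$$\varepsilon_j|w|^j=\max_i\varepsilon_i|w|^i\ \ge\ M_g(w,\mu)/(4d),$$
it reads the next digit of such an $f_j$. This condition is a first-order sentence over the reals with rational data, so it is decidable. When the condition fails, the algorithm outputs close approximations of the roots of $g$.

When a digit of $f_j$ is read, we have
$$M_f(w,\mu)\le M_g(w,\mu)+(d+1)(1+\delta)^d\varepsilon_j|w|^j\le8d\,\varepsilon_j|w|^j .$$
So $\varepsilon_j\ge\eta_j(\mu)/(8d)$ at that moment. Therefore $n_j$ never exceeds $(e_j-\log\eta_j(\mu))^++\log d+5$.

At the end, $|f(w)-g(w)|<M_g(w,\mu)/2$ for all $w\ne0$. Suppose that $w$ is outside the disks $D(\xi,4d\delta|\xi|)$ around the roots of $g$. Then $|w-\xi|\ge2d\delta|w|$ for every $\xi$, so
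$$M_g(w,\mu)\le\big(1+\tfrac1{2d}\big)^d|g(w)|\le2|g(w)|.$$
Lemma 2 then matches the roots of $g$ with those of $f$, with relative error at most $12d^2\delta<2^{-m}/4$. ∎

## 3 Root finding with a precision adapted to each ring

In this section we prove the time bound of Theorem 2. We put $\delta=2^{-m/2}$ and $\varepsilon=2^{-2m}$, and we omit the argument $\mu=m/2$ from $M$, $\eta_j$ and $\widehat L$.

For a polynomial $g$, we measure the cancellation at $w$ and near $w$ by
$$u_g(w)=\log\frac{A(w)}{|g(w)|},\qquad v_g(w)=\log\frac{A(w)}{M_g(w)},$$
where $A$ is always the function attached to $f$. The definitions give
$$v_g(w)\le u_g(z)+1\quad\text{if }|z-w|\le\delta|w|,\tag{1}$$
$$h_j-\log\eta_j=\sup_{w\ne0}\big(v_f(w)-\Delta_j(\log|w|)\big).\tag{2}$$

The algorithm works in rounds. It maintains a set $U$ of logarithms of radii, which describes the rings that remain to be treated.

A pair $(U,Q)$ is *admissible* if $U$ is a finite union of bounded open intervals, $Q\ge2m$ is an integer, and $v_f(w)\le Q$ whenever $\log|w|\notin U$. A round reads only the coefficients with indices in
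$$J(U,Q)=\bigcup_{s\in\overline U}W(s,512Q).$$

A list $Z$ is *valid on* $V\subset\mathbb R$ if there is an injection of $Z$ into the roots of $f$, counted with multiplicity, with the following two properties:

* each entry approximates its image with relative error at most $4d\varepsilon$;
* the image contains every root $\zeta$ with $\operatorname{dist}(\log|\zeta|,V)\le2^{-m}/4$.

The next lemma summarizes one round.

**Lemma 4.** *Let $(U,Q)$ be admissible. With probability at least $1-(d+1)^32^{-512Q}$, Algorithm 1 returns $U'\subset U$, a partition of $U\setminus U'$ into sets $V_I$, and lists $Z_I$, such that:*

*(i) $(U',16Q)$ is admissible;*

*(ii) each $Z_I$ is valid on $V_I$;*

*(iii) $|J(U',16Q)|=O(\widehat L/Q)$, and $Q\le50\widehat L$ if $U'$ is not empty.*

We describe the algorithm in Section 3.1, prove (i) and (ii) in Section 3.2, and prove (iii) and the theorem in Section 3.3.

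### 3.1 Algorithm

To apply Proposition 1 to arbitrary data, we first perturb the data at random. This idea is familiar for eigenvalues [1]. The use of Koebe's theorem and critical values in the proof goes back to Smale [13].

**Lemma 5.** *Let $b$ be a polynomial supported on an interval $I\subset\{0,\dots,d\}$, and let $\sigma_j>0$ for $j\in I$. Let $g=b+\sum_{j\in I}\sigma_jt_jz^j$, where the $t_j$ are independent and uniform in $\{1,\dots,2^P\}$. With probability at least $1-(d+1)^22^{-P}$, for every $j\in I$ we have $g_j\ne0$ and*
$$|\xi g'(\xi)|\ge\sigma_j|\xi|^j/8\quad\text{for every nonzero root $\xi$ of $g$.}$$

*Proof.* Fix $j$ and all $t_i$ with $i\ne j$. Write $g(z)=z^j(g_j-\varphi(z))$, where $\varphi$ is a Laurent polynomial without constant term. Let $S$ consist of $0$ and the values of $\varphi$ at its critical points in $\mathbb C\setminus\{0\}$. Then $|S|\le d+1$. So the disk $D(g_j,\sigma_j/2)$ avoids $S$, except with probability at most $(d+1)2^{-P}$.

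Assume that it does, and let $\xi\ne0$ be a root of $g$. Then $\varphi$ is not constant, and $\varphi(0),\varphi(\infty)\in\{0,\infty\}$. Hence $\varphi$ has a univalent inverse branch on the disk, which sends $g_j$ to $\xi$ and omits $0$ and $\infty$. By Koebe's quarter theorem, its image contains $D(\xi,\sigma_j/(8|\varphi'(\xi)|))$. This disk omits $0$, so $|\xi\varphi'(\xi)|\ge\sigma_j/8$. Finally $|g'(\xi)|=|\xi|^j|\varphi'(\xi)|$, and we take a union bound over $j$. ∎

If $|s-s'|\le1/d$, the windows $W(s,512Q)$ and $W(s',512Q)$ intersect. So the windows over the closure of one component of $U$ all lie in one maximal interval $I$ of $J(U,Q)$. Let $U_I$ be the union of the components assigned to $I$ in this way.

**Algorithm 1 (one round).** Put $P=512Q$. For each maximal interval $I$ of $J(U,Q)$, do the following.

* **A. Perturb.** For $j\in I$, let $\sigma_j=2^{\lfloor h_j\rfloor-3P}$, and let $b_j$ be $f_j$ truncated after the digit of weight $\sigma_j$. Draw $g$ as in Lemma 5.
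* **B. Solve.** Compute the nonzero roots $\xi$ of $g$ with relative error $2^{-P}$, and numbers $s_\xi$ within $2^{-4m}$ of $\log|\xi|$. Call $\xi$ *relevant* if $\operatorname{dist}(s_\xi,U_I)\le1/(2d)$.
* **C. Test.** For each relevant $\xi$, choose $w_\xi$ with $|w_\xi-\xi|\le2^{-m}|\xi|$, at distance at least $2^{-3m}|w_\xi|$ from all the roots of $g$. *Mark* $\xi$ if $u_g(w_\xi)>Q+1$, and leave it unmarked if $u_g(w_\xi)\le Q$. In between, either choice is allowed.
* **D. Split.** Set
$$E_I=\bigcup_{\xi\text{ marked}}W(s_\xi,54P),\qquad U_I'=\{s\in U_I:W(s,Q)\subset E_I\},\qquad V_I=U_I\setminus U_I'.$$
Let $Z_I$ list the roots $\xi$ with $\operatorname{dist}(s_\xi,V_I)\le2^{-m}/2$, rounded to $4m$ bits.

Return $U'=\bigcup_IU'_I$, the $V_I$ and the $Z_I$.

The points $w_\xi$ are found with one sort. Cut the real line into cells of length $\varepsilon$. Let $c$ be the midpoint of the first cell to the right of $s_\xi$ that contains no $s_{\xi'}$. Then $|c-s_\xi|\le(d+1)\varepsilon$, and $|c-s_{\xi'}|\ge\varepsilon/2$ for all $\xi'$. So we can take $w_\xi=2^c\xi/|\xi|$, computed with relative error $2^{-4m}$.

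From now on we assume that the conclusion of Lemma 5 holds for every $I$. This has the probability stated in Lemma 4. For $j\in I$ and every nonzero root $\xi$ of $g$, we then have
$$|g_j-f_j|\le2^{h_j-P},\qquad|g_j|\le2^{h_j+1},\qquad|\xi g'(\xi)|\ge2^{h_j-3P-4}|\xi|^j.\tag{3}$$
In particular, $G=g/z^{\min I}$ satisfies $\kappa(G)\le(d+1)2^{3P+5}\le2^{4P}$.

### 3.2 Correctness

#### 3.2.1 Cancellation away from the roots

At a point that is not extremely close to a root, cancellation is controlled by the cancellation on the surrounding disk.

**Lemma 6.** *Let $g\ne0$ have degree at most $d$ and satisfy $|g_j|\le2^{h_j+1}$. If $|w-\xi|\ge2^{-3m}|w|$ for every root $\xi$ of $g$, then $u_g(w)\le13v_g(w)+m$.*

*Proof.* Let $w'$ attain $M_g(w)$. Call a root *near* if $|\xi-w|\le2d\delta|w|$, and let $k$ be the number of near roots. The ratio $|w'-\xi|/|w-\xi|$ is at most $2^{3m}$ for a near root, and at most $1+1/(2d)$ for the others. Hence $u_g(w)\le v_g(w)+1+3km$.

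On the circle $|z-w|=|w|/d$ we have $|g(z)|\le6(d+1)A(w)$, and $|z-\xi|\ge|w|/(2d)$ for every near root. Apply the maximum principle to $g(z)/\prod_{\text{near}}(z-\xi)$. Since $|w'-\xi|\le3d\delta|w|$ for near roots, we get
$$M_g(w)\le6(d+1)A(w)(6d^2\delta)^k\le6(d+1)A(w)2^{-km/4}.$$
Thus $3km\le12v_g(w)+12\log(6(d+1))$, and the lemma follows. ∎

Fix $I$ and its polynomial $g$. If $\operatorname{dist}(\log|z|,U_I)\le1/d$, then $\Delta_j(\log|z|)\ge P-1$ for all $j\notin I$. So the maximum defining $A(z)$ is attained in $I$, and (3) gives
$$|f(z)-g(z)|\le4(d+1)2^{-P}A(z)\le2^{-256Q-1}A(z).\tag{4}$$
Consequently, if $\operatorname{dist}(\log|w|,U_I)\le3/(4d)$, then
$$|M_f(w)-M_g(w)|\le2^{-256Q}A(w).\tag{5}$$

Let $\Omega$ be the set of nonzero points outside all the disks $D(\xi,\varepsilon|\xi|)$, where $\xi$ ranges over the nonzero roots of $g$. Lemma 6 applies at every point of $\Omega$.

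#### 3.2.2 The test points control the whole ring

We claim that
$$u_g(z)-\Delta_j(\log|z|)\le14Q\qquad\text{if } j\notin E_I,\ z\in\Omega,\ \log|z|\in\overline{U_I}.\tag{6}$$
The left side equals $\log|2^{h_j}z^j/g(z)|$. The points $z$ concerned form a compact set on which $g$ does not vanish. By the maximum principle it suffices to treat a boundary point $z$ of this set. There are three cases.

1. *The number $\log|z|$ is an endpoint of a component of $U$.* Then $v_f(z)\le Q$ by admissibility, and $v_g(z)\le Q+1$ by (5). Lemma 6 gives $u_g(z)\le14Q$.

2. *We have $|z-\xi|=\varepsilon|\xi|$ for a relevant unmarked root $\xi$.* Then $|w_\xi-z|\le\delta|z|$, so $v_g(z)\le Q+2$ by (1). Again $u_g(z)\le13Q+26+m\le14Q$.

3. *We have $|z-\xi|=\varepsilon|\xi|$ for a marked root $\xi$.* The disk defining $M_g(z)$ contains $D(\xi,\delta|\xi|/2)$. Cauchy's inequality and (3) give
$$M_g(z)\ge\tfrac\delta2|\xi g'(\xi)|\ge\delta\,2^{-3P-5}A(\xi).$$
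So $v_g(z)\le4P$, and $u_g(z)\le53P$ by Lemma 6. Since $j\notin E_I$, we have $\Delta_j(\log|z|)\ge54P-1$. The left side of (6) is therefore negative.

This proves (6).

#### 3.2.3 The rings that are removed are solved

Let $s\in V_I$, and let $w$ satisfy $\big|\log|w|-s\big|\le2^{-m}$. Each disk $D(\xi,\varepsilon|\xi|)$ meets the circle of radius $2^s$ in an arc of angle at most $3\varepsilon$. So there is a point $z\in\Omega$ on this circle with $|z-w|\le\delta|w|$.

By the definition of $V_I$, some $j\in W(s,Q)$ is not in $E_I$. Then (6) gives $u_g(z)\le15Q$, and (1) gives $v_g(w)\le15Q+1$. By (5), $v_f(w)\le16Q$. Moreover $U_I'$ is obtained from $U_I$ by removing the closed intervals $\{s:\Delta_j(s)\le Q\}$ for $j\in I\setminus E_I$. This proves Lemma 4(i).

If in addition $w\in\Omega$, Lemma 6 gives $u_g(w)\le200Q$. With (4), this yields
$$|f(w)-g(w)|<|g(w)|.\tag{7}$$

Now consider a component of the union of the disks $D(\xi,\varepsilon|\xi|)$. By Lemma 2, $\log|z|$ varies by at most $6d\varepsilon$ on its closure. Suppose that it contains a point $z$ with $\operatorname{dist}(\log|z|,V_I)\le\frac342^{-m}$. Then (7) holds on its boundary, so it contains equally many roots of $f$ and of $g$. Matching them in each such component defines an injection of $Z_I$ with relative error at most $4d\varepsilon$.

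Finally, let $\zeta$ be a root of $f$ with $\operatorname{dist}(\log|\zeta|,V_I)\le2^{-m}/4$. By (7), it is not in $\Omega$. So it lies in one of these components, and all the roots of $g$ in that component are listed in $Z_I$. This proves Lemma 4(ii).

### 3.3 Complexity

#### 3.3.1 Bound on the number of active coefficients

**Lemma 7.** *For every set $S\subset\mathbb R$, real $x>0$ and integer $k\ge1$,*
$$\Big|\bigcup_{s\in S}W(s,kx)\Big|\le(2k+1)\Big|\bigcup_{s\in S}W(s,x)\Big|.$$

*Proof.* Let $R$ be a maximal interval of the union on the right, with $r$ elements. Suppose $W(s,x)\subset R$, and take $j_0\in R$ with $\Delta_{j_0}(s)=0$. The indices $j_0\pm r$, when they exist, are outside $R$, so their gaps exceed $x$. By convexity, $\Delta_j(s)>kx$ whenever $|j-j_0|\ge kr$. Thus $W(s,kx)$ lies within distance $kr$ of $R$. Summing over $R$ gives the bound. ∎

Let $\xi$ be marked. Lemma 6 at $w_\xi$ gives $v_g(w_\xi)\ge(Q-m)/13\ge Q/26$. By (5), $v_f(w_\xi)\ge Q/30$. So every mark detects a true cancellation in $f$. By (2), each $j\in W(s_\xi,Q/100)$ satisfies
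$$h_j-\log\eta_j\ge Q/30-Q/100-1\ge Q/50.$$

Let $F$ be the union of the windows $W(s_\xi,Q/100)$ over all marked roots, for all $I$. The last inequality gives $|F|\le50\widehat L/Q$. By Lemma 7, the set $E=\bigcup_IE_I$ has size $O(|F|)$.

Next, $W(s,Q)\subset E$ for all $s\in U'$, and $J(U',16Q)\subset\bigcup_{s\in U'}W(s,17P)$. A second use of Lemma 7 gives $|J(U',16Q)|=O(|E|)=O(\widehat L/Q)$.

If $U'$ is not empty, then some root is marked. In that case $|F|\ge1$, so $Q\le50\widehat L$. This proves Lemma 4(iii).

#### 3.3.2 Bound on the number of bit operations

Start with $U=(-2\tau-4,\,2\tau+4)$ and $Q=2m$. If $\log|w|\notin U$, the first or the last monomial of $f$ dominates, and $|f(w)|\ge A(w)/4$. So this pair is admissible, and $\log|\zeta|\in U$ for every root $\zeta$.

Repeat Algorithm 1, replacing $(U,Q)$ by $(U',16Q)$, until $U$ is empty. The failure probabilities sum to less than $2^{-m}$. By Lemma 4(iii), there are $O(\log(2+\widehat L))$ rounds.

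By Proposition 1 applied to $G$, steps A, B and C cost $\widetilde O(|I|(Q+\log\tau))$ for each $I$. The evaluation error in step C is at most $2(d+1)2^{-P}A(w_\xi)$, which is small enough for the marking rule.

The windows, the values of $\log A$ and the intervals $\{s:\Delta_j(s)\le Q\}$ are found by binary search on the Newton polygon. Each round adds at most $d+1$ components to $U$. Their endpoints are rationals of $O(\log(d\tau Q))$ bits. Up to logarithmic factors, this bookkeeping costs $d\log\tau$ per round.

The first round therefore costs $\widetilde O(d(m+\log\tau))$. In every later round $Q\,|J(U,Q)|=O(\widehat L)$ by Lemma 4(iii), so the cost is $\widetilde O(\widehat L+d\log\tau)$.

#### 3.3.3 Merging the lists

The sets $V_I$ of all the rounds partition the initial interval. So every root is represented in some list, possibly in several.

Put $\varepsilon'=4d\varepsilon$. Sort all the entries by modulus, and cut the sequence into groups wherever two consecutive moduli have a ratio above $1+3\varepsilon'$. Entries attached to the same root fall in the same group, so the groups partition the roots of $f$.

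Within a group, the roots attached to consecutive entries have values of $\log|\zeta|$ that differ by at most $9\varepsilon'$. There are at most $d$ roots, so these values span at most $9d\varepsilon'\le2^{-m}/4$. One of them lies in some $V_I$. The corresponding list $Z_I$ then has exactly one entry for each root of the group, and no list has more entries in the group.

For each group, we select a list with the largest number of entries in it, and output those entries. This solves $f$, and completes the proof of Theorem 2. ∎

## 4 Worst case

### 4.1 Bound on the tolerances

We prove Theorem 3(i), starting with the term $K$.

**Lemma 8.** *If the roots of $f$ are simple and $\mu\ge m/2$, then*
$$\frac1{\eta_j(\mu)}\le6d^2\,2^\mu\max_{f(\zeta)=0}\frac{|\zeta|^{j-1}}{|f'(\zeta)|}.$$

*Proof.* Given $w$, take $w'$ from Lemma 1 with $\delta=2^{-\mu}$. For $j<d$,
$$\frac{w'^j}{f(w')}=\sum_\zeta\frac{\zeta^j}{f'(\zeta)(w'-\zeta)}.$$
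For $j=d$, multiply the identity for $d-1$ by $w'$. In both cases each term has modulus at most $(3d/\delta)|\zeta|^{j-1}/|f'(\zeta)|$. We conclude with $|w|^j\le2|w'|^j$ and $|f(w')|\le M_f(w,\mu)$. ∎

For a normalized input, $2^{h_j}|\zeta|^j\le A(\zeta)\le2\widetilde f(|\zeta|)$. Hence
$$h_j-\log\eta_j(\mu)\le\mu+\log\kappa+O(\log d).$$
This gives $\widehat L(f,2m)=O(dK)$. It also shows that, on normalized inputs, the bound of Theorem 2 is never worse than that of [7].

For the two other terms, note that each summand of $\widehat L(f,2m)$ is at most the positive part of $\sup_w\log(A(w)/M_f(w,2m))$. Fix $w$ and let
$$B(\rho)=\max_{|x|\le\rho}\log\frac{|f(we^x)|}{A(w)}\ \le\ \log(2(d+1))+2\rho d .$$
By Hadamard's three circles theorem, $B$ is convex in $\log\rho$. So, for $2^{-2m}\le\rho\le\pi$,
$$\log\frac{M_f(w,2m)}{A(w)}\ \ge\ B(2^{-2m-1})\ \ge\ B(\rho)-3m\big(B(2\rho)-B(\rho)\big).\tag{8}$$
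Cauchy's inequality gives $B(\pi)\ge-1$. With $\rho=\pi$, the right side of (8) is at least $-O(md)$.

Now suppose $\tau\le d$, and take $\rho=\sqrt{\tau/d}$. By Jensen's formula, the mean of $\log|f|$ on the circle $|z|=|w|$ is at least $\log\max(|f_0|,|f_dw^d|)$. This is at least $\log A(w)-2\tau-1$.

The nonnegative function $\log(2(d+1)A(w)/|f(z)|)$ thus has mean $O(\tau)$ on the circle. It must be $O(\tau/\rho)$ somewhere on the arc of half-angle $\rho$ around $w$. Hence $B(\rho)\ge-O(\sqrt{d\tau})$, and the right side of (8) is at least $-O(m\sqrt{d\tau})$. This proves Theorem 3(i). ∎

### 4.2 Construction of a hard polynomial

We prove Theorem 3(ii). Put $X=\Phi/d\ge m$, and
$$r=\Big\lfloor\frac{\min(\tau,d,X)}{100}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac d{2r}}\Big\rfloor,\qquad\nu=rk,\qquad P=\Big\lfloor\frac X3\Big\rfloor .$$
Our assumptions give $2^r\ge4(d+1)^2$ and $k\ge7$. We also have $\nu m=\Omega(X)$. Indeed, either $r=\Omega(X)$, or $\nu=\Omega(\sqrt{d\min(\tau,d)})$.

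We first build a polynomial with a root of multiplicity at least $\nu$ and no small coefficient. We then split this root to control $\kappa$.

#### 4.2.1 A multiple root with balanced coefficients

The order $\sqrt{d\tau}$ for the largest multiplicity is known from [4]. We need a version in which every coefficient is large, and we start from a polynomial of Špalek [14].

Let $\mathcal N=\{0,1,4,\dots,k^2\}\cup\{2\}$. For $x\in\mathcal N$, let $c_x=\prod_{y\in\mathcal N\setminus\{x\}}(x-y)^{-1}$, and put $q(z)=\sum_{x\in\mathcal N}(c_x/c_0)z^x$. The divided difference on $\mathcal N$ annihilates the polynomials of degree at most $k$. So $q$ vanishes at $1$ to order at least $k$.

Direct computation gives $q_0=1$ and, for $1\le i\le k$,
$$|q_{i^2}|=\frac{4\,k!^2}{(k-i)!\,(k+i)!\,|i^2-2|}\le\frac4{|i^2-2|},\qquad|q_2|=\prod_{i=1}^k\frac{i^2}{|i^2-2|}.$$
Since $\sum_{i\ge3}1/(i^2-2)\le1/2$, we get $\|q\|_1\le1+8+2e\le16$.

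Let $\psi_j=z^jq(z)^r$ for $j\le d/2$, and $\psi_j=z^jq(1/z)^r$ for $d/2<j\le d$. Since $rk^2\le d/2$, these are polynomials of degree at most $d$. The $j$-th coefficient of $\psi_j$ is $1$.

Take $f=\sum_j\theta_j\psi_j$, with the $\theta_j$ independent and uniform in $[0,4(d+1)]$. Each event $|f_j|<1$ has probability at most $1/(2(d+1))$. So there is a real $f$ with
$$|f_j|\ge1\text{ for all }j,\qquad\|f\|_1\le4(d+1)^216^r\le2^{5r},\qquad(z-1)^\nu\mid f .$$
The Schwarz lemma on $D(1,1/d)$ then gives
$$M_f(1,m/2)\le3\cdot2^{5r}\big(d\,2^{-m/2}\big)^\nu\le2^{-\nu m/4}.$$

#### 4.2.2 Splitting the root

Let $\sigma=2^{-2P}$, and round the coefficients of $f$ to multiples of $\sigma$ to obtain $b$. Draw $g$ as in Lemma 5, with $I=\{0,\dots,d\}$ and all $\sigma_j=\sigma$. Then $|g_j-f_j|\le2^{1-P}$.

Apply Lemma 5, with the same random numbers, also to each polynomial $b\pm2^az^j$, for $0\le j\le d$ and integers $-2P\le a\le-3$. The total failure probability is $O(d^3P2^{-P})$, which is less than 1. So we can fix $g$ such that $g$ and all the $g\pm2^az^j$ have
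$$\kappa\le8\cdot2^{5r+1}/\sigma\le2^{3P}\le2^K .$$

The coefficients of $g$ are real and have $O(X)$-bit mantissas. Their moduli lie between $1/2$ and $2^{5r+1}$. In normalized form, $g$ therefore belongs to $\mathcal F$. So does every input obtained from it by flipping one real bit of weight between $\sigma$ and $1/8$.

For some absolute constant $0<c\le1/3$, all the tolerances of $g$ satisfy
$$\eta_j(m-\lambda)\le M_g(1,m/2)\le2^{-\nu m/4}+4(d+1)2^{-P}\le2^{-cX}.$$
By the argument of Section 2.1, every digit with weight in $(2^{2-cX},1/8]$ is read with probability at least $1/3$. This uses the correctness of the algorithm only on inputs of $\mathcal F$. Each of the $d+1$ coefficients has at least $cX-6$ such digits, which gives $\Omega(\Phi)$ in total. ∎

## 5 Examples and applications

### 5.1 Truncated exponential series

Theorem 1 is precise enough to give leading constants. Let $\omega=0.27846\ldots$ be the positive solution of $\omega e^{1+\omega}=1$.

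**Proposition 2.** *Let $f=\sum_{j\le d}z^j/j!$ be given as a normalized input, with $C\log d\le m=o(d)$. For algorithms with error probability $o(1)$ on every input, the number of digits that is necessary and sufficient on $f$ is*
$$\Big(\frac{1+2\omega}{4\ln2}+o(1)\Big)d^2=(0.5615\ldots+o(1))\,d^2 .$$

*Proof.* Let $\mu=m\pm\lambda$. Let $\zeta$ be a root of smallest modulus $R$. Since $R^d\le d!$, we have $R\le d$.

From $f'=f-z^d/d!$ and Lemma 8, we get $\eta_j(\mu)\ge2^{-\mu}R^{d+1-j}/(6d^2\,d!)$. Conversely,
$$f(z)=-\int_\zeta^ze^{z-t}\frac{t^d}{d!}\,dt$$
gives $M_f(\zeta,\mu)\le6\cdot2^{-\mu}R^{d+1}/d!$. Therefore
$$e_j-\log\eta_j(\mu)=\mu+\log\frac{d!}{j!\,R^{d+1-j}}+O(\log d).$$

By Szegő's theorem [15], the set of roots of $f(dz)$ converges in Hausdorff distance to the curve $\{|ze^{1-z}|=1,\ |z|\le1\}$. The point of this curve closest to the origin is $-\omega$. So $R=(\omega+o(1))d$.

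Put $\alpha=j/d$. Stirling's formula and $\ln\omega=-1-\omega$ give, uniformly in $j$,
$$e_j-\log\eta_j(\mu)=\frac d{\ln2}\big((1-\alpha)\omega-\alpha\ln\alpha\big)+o(d).$$
The function in parentheses is nonnegative, and its integral over $[0,1]$ is $\omega/2+1/4$. We sum over $j$ and apply both parts of Theorem 1. ∎

Thus no general-purpose root finder in this model is subquadratic on the truncated exponential, even for $m=\Theta(\log d)$.

### 5.2 A common precision is not enough

The last example shows that the precision has to vary with the coefficient, as it does in Algorithm 1.

**Proposition 3.** *Let $k=\lfloor\sqrt d\rfloor$ and $q(z)=\sum_{i=0}^{d-k}(2^{-m}z)^i$. Let $f=(z-1)^kq(z)$, given as a normalized input. Then $\widehat L(f,2m)=O(dm)$. However, a correct algorithm that reads the same number of digits of every coefficient reads $\Omega(d^{3/2}m)$ digits on $f$.*

*Proof.* We have $\eta_0(m/2)\le M_f(1,m/2)\le2^{1-km/2}$. By Section 2.1, $\Omega(km)$ digits of $f_0$ must be read. This gives the second assertion.

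For the first, fix $w$ and take $w'$ from Lemma 1 with $\delta=2^{-2m}$. The roots of $q$ are $2^m$ times roots of unity, and $\kappa(q)\le2$. So the partial fraction estimate in the proof of Lemma 8 gives $|q(w')|\ge2^{-O(m)}\widetilde q(|w'|)$.

The ratio $((1+|w'|)/|w'-1|)^k$ is always $2^{O(km)}$, and it is $O(1)$ if $|w|\ge d$. Moreover $A(z)\le2(1+|z|)^k\widetilde q(|z|)$. Hence $\log(A(w)/M_f(w,2m))$ is at most $O(km)$ for $|w|\le d$, and at most $O(m)$ otherwise.

Finally, $h_0\ge0$ and $h_j\le k+1-m(j-k)^+$. So $\Delta_j(\log|w|)\ge mj/2$ for $|w|\le d$ and $j\ge4k$. Identity (2) holds equally for $\mu=2m$. It shows that $O(k)$ summands of $\widehat L(f,2m)$ are $O(km)$, and that all the others are $O(m)$. ∎
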